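\documentclass[11pt]{article}
\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks[4]
\numberwithin{equation}{section}
\def\GED{\operatorname{GED}}
\def\P{\operatorname{P}}
\def\E{\operatorname{E}}
\def\Re{\operatorname{Re}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{Best convergence rates of powered order statistics\\ from general error distribution with unequal scales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.} Let $M_{n,r}$ be the $r$th largest of $\sigma_1X_1,\dots,\sigma_nX_n$, where the $X_i$ are independent general error variables with shape parameter $v$. For fixed $v$, $p$ and $r$ we minimize the uniform distance between normalized $|M_{n,r}|^p$ and its Gumbel-type limit over the normalizing constants and the scales $\sigma_i$. If $p>v$ or $p=v\ge1$, no independent scales, deterministic or random, improve on equal scales, even in the leading constant. In the other cases, $k$ distinct deterministic scales ($k$ fixed) give the best rate $(\log n)^{-k}$ if $p<v$ and $(\log n)^{-2k}$ if $p=v<1$, and we find the exact constants. For maxima with $p=v<1$, the least distance over all deterministic scales is $n^{-\gamma+o(1)}$, where $\gamma=1.9349\ldots$ is given by an elliptic integral and does not depend on $v$.
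\end{quote}

\section{Introduction}

The general error distribution $\GED(v)$, $v>0$, has density
\[
g_v(x)=\frac{v\exp(-\frac12|x/\lambda|^v)}{\lambda2^{1+1/v}\Gamma(1/v)},\qquad \lambda^2=2^{-2/v}\Gamma(1/v)/\Gamma(3/v).
\]
It is the normal law for $v=2$ and the Laplace law for $v=1$. After linear normalization, any positive power of the absolute value of the $r$th largest observation in a $\GED(v)$ sample has the limit law
\[
\Lambda_r(x)=\exp(-e^{-x})\sum_{j=0}^{r-1}\frac{e^{-jx}}{j!},\qquad\text{with density}\quad \Lambda_r'(x)=\frac{\exp(-rx-e^{-x})}{(r-1)!}.
\]

Hall (1979) proved that no normalizing constants give normal maxima a better uniform rate than $1/\log n$, and Hall (1980) found that squaring gives $1/(\log n)^2$. For refinements see Zhou and Ling (2016) and Lei et al.\ (2025); the latter compute exact constants for several normalizations of normal maxima. Wadsworth et al.\ (2010) studied acceleration by powers for other laws, and Hall and Wellner (1979) treated the rate $1/n$ of exponential maxima. For $\GED(v)$ maxima, rates and expansions are due to Peng et al.\ (2010) and Jia and Li (2014). Lu and Peng (2019) expanded the distribution of the $p$th power of the $r$th largest $\GED(v)$ observation. With their best constants, the error at a fixed point has order
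\begin{equation}\label{LP}
\frac1{\log n}\quad(p\ne v),\qquad \frac1{(\log n)^2}\quad(p=v\ne1),\qquad \frac1n\quad(p=v=1).
\end{equation}

This paper asks how far \eqref{LP} can be improved when the observations keep their shape but may have different scales. Some restriction on the shape is needed for a lower bound, since maxima from a freely chosen parent can converge at any exponential rate (Rootz\'en, 1984). Limit theorems for unequal scales are known: see Mladenovi\'c (1999) for mixtures, Engelke et al.\ (2015) for Gaussian arrays, and Zhang et al.\ (2026) for the group that attains a Gaussian maximum. Our concern is the smallest error that such a sample can have.

Fix $v,p>0$ and an integer $r\ge1$. Let $X_1,X_2,\dots$ be independent $\GED(v)$ variables, let $M_{n,r}$ be the $r$th largest of $\sigma_1X_1,\dots,\sigma_nX_n$, and consider
\begin{equation}\label{dist}
\sup_{x\in\mathbb R}\Big|\P\big(|M_{n,r}|^p\le cx+d\big)-\Lambda_r(x)\Big|.
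\end{equation}
We take the infimum of \eqref{dist} over $c>0$, $d\in\mathbb R$ and positive scales, all of which may depend on $n$. The infimum is denoted by
\begin{itemize}
\item $\Delta_n^{(k)}$ if the scales are deterministic and take at most $k$ distinct values;
\item $\Delta_n$ if they are deterministic and otherwise arbitrary;
\item $\Delta_n^*$ if they are independent random variables with arbitrary laws, independent of the $X_i$.
\end{itemize}
Thus $\Delta_n^*\le\Delta_n\le\Delta_n^{(k)}\le\Delta_n^{(1)}$, and $\Delta_n^{(1)}$ is the setting of Lu and Peng (2019).

The orders in \eqref{LP} do not distinguish $p<v$ from $p>v$, or $v<1$ from $v>1$. We show that these distinctions decide whether improvement is possible. The reason is that mixtures of exponentials are log-convex (Proschan, 1963), so unequal scales can correct the curvature of the logarithmic tail in one direction only. That scale mixing can make a light tail exponential is familiar from the representation of the Laplace law as a normal mixture (Andrews and Mallows, 1974). The other classical tools we use are Gauss quadrature (Szeg\H{o}, 1975), equal-weight quadrature (Seymour and Zaslavsky, 1984) and Green potentials with an external field (Saff and Totik, 1997).

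Section \ref{sec2} states the results. Section \ref{sec3} contains seven lemmas, followed by the proofs of the theorems.

\section{Main results}\label{sec2}

The constants below are weighted Chebyshev deviations:
\[
E_{r,k}=\inf_{P}\ \sup_{x\in\mathbb R}\Lambda_r'(x)|P(x)|,\qquad
E_r^*=\inf_{\alpha,\beta\in\mathbb R}\ \sup_{x\in\mathbb R}\Lambda_r'(x)|e^{-x}-\alpha x-\beta|,
\]
where $P$ runs over real monic polynomials of degree $2k$. They are finite and positive; see \eqref{dual}.

\begin{theorem}\label{thm1}
Let $r\ge1$ be fixed. As $n\to\infty$,
\begin{itemize}
\item[(i)] if $p>v$, then
\[
\Delta_n^*\sim\Delta_n^{(1)}\sim\frac{(p/v-1)E_{r,1}}{2\log n};
\]
\item[(ii)] if $p=v>1$, then
\[
\Delta_n^*\sim\Delta_n^{(1)}\sim\frac{(1-1/v)E_{r,1}}{2(\log n)^2};
\]
\item[(iii)] if $p=v=1$, then
\[
\Delta_n^*\sim\Delta_n^{(1)}\sim\frac{E_r^*}{2n}.
\]
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm2}
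Let $r\ge1$ and $k\ge1$ be fixed. Then
\begin{itemize}
\item[(i)] if $p<v$,
\[
\lim_{n\to\infty}(\log n)^{k}\Delta_n^{(k)}=\frac{k!}{(2k)!}\Big(1-\frac pv\Big)^kE_{r,k};
\]
\item[(ii)] if $p=v<1$,
\[
\lim_{n\to\infty}(\log n)^{2k}\Delta_n^{(k)}=\frac{k!}{(2k)!}\,\frac{\Gamma(v^{-1}-1+k)}{\Gamma(v^{-1}-1)}\,E_{r,k}.
\]
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm3}
If $r=1$ and $p=v<1$, then $\Delta_n=n^{-\gamma+o(1)}$, where
\[
\gamma=\int_0^1\sqrt{\frac{4-t^2}{1-t^2}}\,dt-1=1.9349\ldots.
\]
\end{theorem}

\begin{remark}
Take $v=2$. By Theorem \ref{thm1}(ii), no triangular array of independent centred normal scale mixtures improves on the rate of Hall (1980) for squared extremes. For every $p<2$, however, two variances reach that rate and three variances exceed it.
\end{remark}

\begin{remark}
For maxima at the power $p=v$, the theorems cover every shape: $\Delta_n$ has order $(\log n)^{-2}$ for $v>1$, has order $1/n$ for $v=1$, and is $n^{-\gamma+o(1)}$ for $v<1$. If $p<v$, or if $p=v<1$ and $r\ge2$, Theorem \ref{thm2} shows that $\Delta_n$ decays faster than every power of $1/\log n$. We do not determine its order in these two cases.
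\end{remark}

\section{The proofs}\label{sec3}

Put $a=1/v$, $\theta=p/v$ and
\[
\psi(y)=\frac1{2\Gamma(a)}\int_y^\infty s^{a-1}e^{-s}\,ds,\qquad \Pi_r(y)=e^{-y}\sum_{j<r}\frac{y^j}{j!}=\Lambda_r(-\log y).
\]
In \eqref{dist} let $b=d/c$, $t_i=c^{1/\theta}/(2\lambda^v\sigma_i^v)$ and $u=(x+b)^{1/\theta}$ for $x\ge-b$. The number $S(u)$ of observations above $(cx+d)^{1/p}$ is a sum of independent indicators with means $\E\psi(t_iu)$. Since $\P(M_{n,r}\le0)=O(n^{r}2^{-n})$, the distance \eqref{dist} differs by $O(n^r2^{-n})$ from
\[
\varepsilon=\sup_{u\ge0}\big|\P(S(u)<r)-\Lambda_r(u^\theta-b)\big|.
\]
It is therefore enough to minimize $\varepsilon$ over $b$ and the $t_i>0$. Taking $u=0$ shows that $\varepsilon\to0$ forces $b\to\infty$. From now on $c$ and $C$ denote positive constants that may change from line to line.

For Theorems \ref{thm1} and \ref{thm2} we use the coordinates
\[
z=\theta b,\qquad u=b^{1/\theta}(1+w/z),\qquad 1+s_i=t_ib^{1/\theta}/z.
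\]
Then $u^\theta-b=x_z(w):=(z/\theta)\{(1+w/z)^\theta-1\}$. Write
\[
\pi_i(w)=\E\psi\big((1+s_i)(z+w)\big),\quad \ell=\sum_i\pi_i,\quad \ell_2=\sum_i\pi_i^2,\quad f=e^{-x_z},\quad H(w)=\P(S(u)<r),
\]
so that $\varepsilon=\sup|H-\Pi_r(f)|$. By Le Cam (1960), a sum of independent indicators and a Poisson variable with the same mean assign to any set probabilities that differ by at most the sum of the squared success probabilities. In particular,
\begin{equation}\label{lecam}
|H-\Pi_r(\ell)|\le\ell_2.
\end{equation}
The function $y\{1+\psi'(y)/\psi(y)\}$ is bounded on $(0,\infty)$. Hence, for fixed $w$ and uniformly in $s>-1$,
\begin{equation}\label{ratio}
\psi\big((1+s)(z+w)\big)=\psi\big((1+s)z\big)e^{-(1+s)w}\{1+O(1/z)\}.
\end{equation}

\begin{lemma}\label{lem1}
Suppose that $\varepsilon\to0$ along a sequence of sample sizes; the scales may be random. Then $z\to\infty$ and $z\le(1+o(1))\log n$. For each fixed $w$, $\max_i\pi_i(w)\to0$ and $\ell(w)\to e^{-w}$. The measure $\nu(ds)=\sum_i\psi((1+s)z)\P(s_i\in ds)$ converges weakly to the unit mass at $0$.
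\end{lemma}

\begin{proof}
We have $z\to\infty$, so $H(w)\to\Lambda_r(w)$, and Chebyshev's inequality shows that $\ell(w)$ is bounded. It suffices to argue along subsequences. Order the $\pi_i(0)$ decreasingly and assume that $\pi_i(0)\to p_i\le1/2$ for $i\le r$. As $y\psi'(y)$ is bounded, $\max_i|\pi_i(w)-\pi_i(0)|\to0$. Thus $p_r^r\le1-\Lambda_r(w)$ for every $w$, and $p_r=0$.

Let $m<r$ be the number of positive $p_i$, and let $S_0$ be a sum of independent indicators with means $p_1,\dots,p_m$. By Le Cam's inequality, $\sum_{i>m}\pi_i(w)$ converges to the unique $l(w)\in(0,\infty)$ such that
\[
\P\big(S_0+\mathrm{Poisson}(l(w))<r\big)=\Lambda_r(w),
\]
the two summands being independent. As $w\to-\infty$, taking logarithms gives $l(w)\sim e^{-w}$. As $w\to\infty$, taking complements gives $l(w)^{r-m}\asymp e^{-rw}$. So $\log l$ has asymptotic slopes $-1$ at $-\infty$ and $-r/(r-m)$ at $+\infty$. But $\log l$ is convex, by \eqref{ratio} and H\"older's inequality. Hence $m=0$ and $l(w)=e^{-w}$.

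Now \eqref{ratio} gives $\int e^{-sw}\nu(ds)\to1$ for all real $w$, which proves the weak convergence. Finally, $n\psi((1-\eta)z)\ge\nu([-\eta,\eta])\to1$ for each $\eta\in(0,1)$, which gives the bound on $z$.
\end{proof}

In the next three lemmas $(\theta,a)\ne(1,1)$ and $z\to\infty$. For $\Re s>-1$ put
\[
K_z(s,w)=\int_w^\infty(1+y/z)^{a-1}e^{-(1+s)y}\,dy.
\]
For real $s$ we have
\[
\psi((1+s)(z+w))=c_z(s)K_z(s,w),\qquad c_z(s)=\frac{(1+s)^az^{a-1}e^{-(1+s)z}}{2\Gamma(a)}.
\]
Define $\delta=\delta(z)$ and $\Phi$ by
\[
\delta=z^{-1/2},\quad\Phi(\zeta)=e^{(1-\theta)\zeta^2/2}\quad(\theta\ne1);\qquad
\delta=z^{-1},\quad\Phi(\zeta)=(1+\zeta)^{1-a}\quad(\theta=1).
\]
Let $\mu_j=(-1)^j\Phi^{(j)}(0)$, and let $\mu[\cdot]$ be the linear functional on polynomials with $\mu[y^j]=\mu_j$. Put $h_1=\mu_2-\mu_1^2$. It equals $1-\theta$ if $\theta\ne1$ and $a-1$ if $\theta=1$, so it is negative in Theorem \ref{thm1}(i)--(ii).

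In Theorem \ref{thm2}, the $\mu_j$ are the moments of the $N(0,1-\theta)$ law in case (i), and of the gamma law with shape $a-1$ in case (ii). There we let $h_k$ be the minimum of $\mu[Q^2]$ over real monic $Q$ of degree $k$. The norms of the Hermite and Laguerre polynomials give, respectively,
\begin{equation}\label{hk}
h_k=k!(1-\theta)^k,\qquad h_k=k!\,\Gamma(a-1+k)/\Gamma(a-1).
\end{equation}

\begin{lemma}\label{lem2}
There are numbers $m_j=\delta^j(\mu_j+o(1))$, continuous in $z$, such that for each fixed $J$, uniformly in $|w|\le(\log z)^2$,
\[
f(w)=\sum_{j=0}^J\frac{m_j}{j!}\,\partial_s^jK_z(0,w)+O\big(\delta^{J+1}(1+|w|)^{J+1}e^{-w}\big).
\]
\end{lemma}

\begin{proof}
Differentiating $f$ shows that
\[
f(w)=\int_w^\infty(1+y/z)^{a-1}e^{-y}\varphi(y)\,dy,\qquad\varphi(y)=(1+y/z)^{\theta-a}e^{y-x_z(y)}.
\]
We have $\varphi(\zeta/\delta)\to\Phi(\zeta)$ uniformly for complex $|\zeta|\le1/2$. Put $m_j=(-1)^j\varphi^{(j)}(0)$. Cauchy's estimates give $m_j/\delta^j\to\mu_j$, and
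\[
\varphi(y)=\sum_{j\le J}m_j(-y)^j/j!+O(|\delta y|^{J+1}),\qquad |y|\le1/(4\delta).
\]
Insert this in the integral. The range $y>1/(4\delta)$ contributes $O(e^{-c/\delta})$, both for $\varphi$ and for its Taylor polynomial.
\end{proof}

For points $w_0<\dots<w_{2m}$ write
\[
a_l=\prod_{j\ne l}(w_l-w_j)^{-1},\qquad\Omega=\sum_l\frac{|a_l|}{\Lambda_r'(w_l)},\qquad D(s)=\sum_la_le^{-sw_l}.
\]
The sum $\sum_la_lg(w_l)$ is the divided difference of $g$. Thus, for real $s$, $D(s)=s^{2m}e^{-sy}/(2m)!$ for some $y\in[w_0,w_{2m}]$. On these points the least deviation of $g$ from polynomials of degree below $2m$, with weight $\Lambda_r'$, is $|\sum_la_lg(w_l)|/\Omega$. By Helly's theorem, the least deviation on $\mathbb R$ is the supremum of this quantity over the points (cf.\ Cheney, 1966). Hence
\begin{equation}\label{dual}
E_{r,k}=\sup_{w_0<\dots<w_{2k}}\frac1\Omega,\qquad E_r^*=\sup_{w_0<w_1<w_2}\frac{D(1)}\Omega.
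\end{equation}

\begin{lemma}\label{lem3}
Fix $m\ge0$ and $w_0<\dots<w_{2m}$. Let $P=P_z$ be a real monic polynomial of degree $m$ whose zeros tend to $0$. There are real $A_l\to a_l$ such that the functional $Lg=\sum_lA_le^{w_l}g(w_l)$ has the following properties for large $z$.
\begin{itemize}
\item[(i)] $LK_z(s,\cdot)=P(s)^2R_z(s)$ with $R_z>0$ on $[-1/2,1/2]$.
\item[(ii)] For each fixed $\eta>0$, $LK_z(s,\cdot)\ge c\sum_lK_z(s,w_l)$ whenever $s>-1$ and $|s|\ge\eta$.
\item[(iii)] If $Q(y)=\delta^{-m}P(\delta y)$ and $\|Q\|$ is its largest coefficient in absolute value, then
\[
Lf=\frac{\delta^{2m}}{(2m)!}\big\{\mu[Q^2]+o(\|Q\|^2)\big\}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Uniformly for complex $|s|\le3/4$, $e^{w_l}K_z(s,w_l)\to e^{-sw_l}/(1+s)$. Divisibility of $LK_z(s,\cdot)$ by $P^2$ is expressed by the $2m$ real linear equations
\[
\frac1{2\pi i}\oint_{|s|=3/4}s^j\,\frac{LK_z(s,\cdot)}{P(s)^2}\,ds=0,\qquad0\le j<2m.
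\]
Their coefficients converge, and the limiting system is equivalent to $\sum_lA_lw_l^j=0$, $j<2m$. That system has full rank, and its kernel is spanned by $(a_l)$. So there are solutions $A_l\to a_l$. By the maximum principle, $R_z(s)\to D(s)/\{(1+s)s^{2m}\}$ uniformly on the disc. The limit is positive for real $s$ and equals $1/(2m)!$ at $0$. This proves (i).

By \eqref{ratio}, $e^{w_l}K_z(s,w_l)=K_z(s,0)e^{-sw_l}(1+o(1))$ uniformly in $s>-1$. The quotient $D(s)/\sum_le^{-sw_l}$ is continuous and positive on $\{s\ge-1,\ |s|\ge\eta\}$, and it tends to $a_0>0$ at infinity. This proves (ii).

Let $[s^j]$ denote a Taylor coefficient at $0$. Lemma \ref{lem2} gives $Lf=\sum_{j\le2m}m_j[s^j](P^2R_z)+O(\delta^{2m+1})$. Now (iii) follows from $\delta^j[s^j](P^2R_z)=\delta^{2m}[y^j]\{Q(y)^2R_z(\delta y)\}$ and $\|Q\|\ge1$.
\end{proof}

\begin{lemma}\label{lem4}
Let $k=1$ in the cases of Theorem \ref{thm1}(i)--(ii), or $k\ge1$ in the cases of Theorem \ref{thm2}. Then
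\[
\Delta_n^{(k)}\le(1+o(1))\frac{|h_k|E_{r,k}}{(2k)!}\,\{\delta(\log n)\}^{2k}.
\]
\end{lemma}

\begin{proof}
Fix a real monic $P$ of degree $2k$ and define $e_0,\dots,e_{2k}$ by
\[
\sum_{j\le2k}e_j\frac{(-y)^j}{j!}=-\frac{h_k}{(2k)!}\{P(y)-P'(y)\}.
\]
Thus $e_{2k}=-h_k$. The $k$-point Gauss rule for $\mu$ has distinct real nodes and positive weights. Its moments are $\mu_0,\dots,\mu_{2k-1},\mu_{2k}-h_k$. For $k=1$ it is the unit mass at $\mu_1$, and this description holds whatever the sign of $h_1$.

The Jacobian of the moments of orders $0,\dots,2k-1$ with respect to the nodes and weights is a nonzero multiple of a confluent Vandermonde determinant. By the inverse function theorem there are nodes $y_i$ and weights $q_i$, continuous in large $z$ and converging to those of the Gauss rule, such that
\[
\sum_{i=1}^kq_i(\delta y_i)^j=m_j+\delta^{2k}e_j,\qquad j<2k.
\]
For $j=2k$ the same relation holds up to $o(\delta^{2k})$. Apply Taylor's formula in $s$, Lemma \ref{lem2}, and the identity $\int_w^\infty e^{-y}(P-P')(y)\,dy=e^{-w}P(w)$. Uniformly in $|w|\le(\log z)^2$ we obtain
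\begin{equation}\label{constr}
\sum_{i=1}^kq_iK_z(\delta y_i,w)-f(w)=\delta^{2k}e^{-w}\Big\{-\frac{h_kP(w)}{(2k)!}+o\big((1+|w|)^{2k+1}\big)\Big\}.
\end{equation}

Put $n_i=q_i/c_z(\delta y_i)$. The sum of the $n_i$ is continuous in $z$ and equals $e^{z+o(z)}$. For each large $n$ we can therefore choose $z\sim\log n$ so that this sum is $n$. Round the $n_i$ up or down, keeping their sum, and give $n_i$ observations the value $s=\delta y_i$.

On $|w|\le(\log z)^2$ every success probability is at most $e^{-z/2}$. So \eqref{constr} holds with $\ell-f$ on the left, and $\ell_2=O(e^{-z/3})$. Also $x_z(w)=w+o(1)$ there, and $\Lambda_r'(x)$ and $\Lambda_r''(x)$ are $O(e^{-|x|})$. By \eqref{lecam} and the mean value theorem,
\[
H(w)-\Lambda_r(x_z(w))=\delta^{2k}\Big\{\frac{h_k}{(2k)!}\Lambda_r'(w)P(w)+o(1)\Big\}
\]
uniformly on this interval. At its ends both functions on the left are within $o(\delta^{2k})$ of $0$ or $1$. By monotonicity the error outside the interval is $o(\delta^{2k})$. Taking the infimum over $P$ completes the proof.
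\end{proof}

The remaining lemmas are used for Theorem \ref{thm3}.

\begin{lemma}\label{lem5}
Let $0<\alpha<\beta\le\tau$, and define a measure on $[\alpha,\beta]$ and a function on $\Re t\ge0$ by
\[
\xi(ds)=\frac{(\tau^2-s^2)\,ds}{\pi\sqrt{(s^2-\alpha^2)(\beta^2-s^2)}},\qquad U(t)=-\Re t+\int\log\Big|\frac{t-s}{t+s}\Big|\,\xi(ds).
\]
Then $U(t)+\Re t$ is bounded, continuous, harmonic off $[\alpha,\beta]$, and zero on the imaginary axis. On $[\alpha,\beta]$ we have $U=-\kappa(\alpha,\beta,\tau)$, where
\[
\kappa(\alpha,\beta,\tau)=\int_0^\alpha\frac{(\tau^2-t^2)\,dt}{\sqrt{(\alpha^2-t^2)(\beta^2-t^2)}}.
\]
For real $t>\beta$, $U'(t)=(\tau^2-t^2)/\sqrt{(t^2-\alpha^2)(t^2-\beta^2)}$. The function $\kappa$ is continuous, and $\kappa(1,2,2)=1+\gamma\in(2.9,3)$.
\end{lemma}

\begin{proof}
The density of $\xi$ lies in $L^{3/2}$, which gives continuity and boundedness. With the square root that is asymptotic to $t^2$ at infinity,
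\[
\int\Big(\frac1{t-s}-\frac1{t+s}\Big)\xi(ds)=1+\frac{\tau^2-t^2}{\sqrt{(t^2-\alpha^2)(t^2-\beta^2)}}.
\]
Indeed, both sides vanish at infinity, have the same jumps across $\pm[\alpha,\beta]$, and have at most inverse square root singularities at the endpoints. The square root is negative on $(0,\alpha)$, imaginary on $(\alpha,\beta)$ and positive on $(\beta,\infty)$. Integration from $U(0)=0$ gives the formulas. Finally, $\kappa(1,2,2)=\int_0^{\pi/2}\sqrt{4-\sin^2y}\,dy=2.9349\ldots$.
\end{proof}

\begin{lemma}\label{lem6}
Let $a>1$, let $N>4a+1$ be an integer, and put $\chi(y)=e^{-y}\psi(y)/(1-\psi(y))$. There is a bounded function $Z$ on $[2,6]$ such that
\[
\chi(y)=y^N\int_2^6Z(\rho)e^{-\rho y}\,d\rho+O(e^{-5y}),\qquad y\ge1.
\]
On $[2,3)$, $Z(\rho)$ is $(\rho-2)^{N-a}$ times a smooth positive function. Consequently, if $\omega$ is a finite signed measure on $[B,\infty)$ with Laplace transform $F$ and total variation $\|\omega\|$, then for $tB\ge1$,
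\begin{equation}\label{T}
\int\chi(tu)\,\omega(du)=TF(t)+O(\|\omega\|e^{-5tB}),\qquad TF(t):=\int_2^6Z(\rho)(-\partial_\rho)^NF(\rho t)\,d\rho.
\end{equation}
\end{lemma}

\begin{proof}
We have $\chi(y)=\sum_{j=1}^4e^{-y}\psi(y)^j+O(e^{-5y})$ and $\psi(y)=\{2\Gamma(a)\}^{-1}y^a\int_1^\infty s^{a-1}e^{-sy}\,ds$. Also $y^{ja-N}$ is the Laplace transform of $\rho^{N-ja-1}/\Gamma(N-ja)$. So $y^{-N}e^{-y}\psi(y)^j$ is the Laplace transform of a continuous function of polynomial growth supported on $[j+1,\infty)$. Let $Z$ be the sum of these four functions. The range $\rho>6$ is absorbed in the error term. On $[2,3)$ only $j=1$ contributes, and there $Z(\rho)=C\int_2^\rho(\rho-s)^{N-a-1}(s-1)^{a-1}\,ds$.
\end{proof}

The last lemma is a uniform version of a standard existence result; cf.\ Seymour and Zaslavsky (1984).

\begin{lemma}\label{lem7}
Given $c>0$ and an integer $q\ge1$, there is $n_0$ with the following property. For every $n'\ge n_0$, any probability measure on $[0,1]$ that dominates $c$ times Lebesgue measure on $[1/2,1]$ has the same first $q$ moments as the empirical measure of some $n'$ points of $[0,1]$, repetitions being allowed.
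\end{lemma}

\begin{proof}
The moment vectors in question form a compact subset of the interior of the convex hull of $\{(t,\dots,t^q):0\le t\le1\}$. Each is represented by a finitely supported probability measure with at least $q$ atoms in $(0,1)$: subtract small multiples of $q$ point masses and apply Carath\'eodory's theorem. The Jacobian of the moments with respect to the positions of these $q$ atoms is a nonzero multiple of a Vandermonde determinant. By the implicit function theorem, every nearby moment vector can be represented with any nearby weights, in particular with multiples of $1/n'$ for all large $n'$. Compactness gives a common $n_0$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm1}.}
Consider any sequence of scales and constants with $\varepsilon\to0$, so that Lemma \ref{lem1} applies. Fix points $w_l$ and $\eta\in(0,1/2]$. Write $\pi_i=\pi_i^0+\pi_i^1$, splitting the expectation according to $|s_i|\le\eta$ or $|s_i|>\eta$, and put
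\[
W=\sum_l\sum_i\pi_i^1(w_l).
\]
Since $0\le\pi_i^2-(\pi_i^0)^2\le2\pi_i\pi_i^1$ and $\pi_i^0(w)\le\psi((z+w)/2)$,
\begin{equation}\label{l2}
\ell_2(w_l)=\sum_i\pi_i^0(w_l)^2+o(W)=O(e^{-z/3})+o(W).
\end{equation}
We have $\Pi_r'(e^{-w})=-e^w\Lambda_r'(w)$. By \eqref{lecam} and the mean value theorem, every functional from Lemma \ref{lem3} on these points satisfies
\begin{equation}\label{key}
|L\ell-Lf|\le(\Omega+o(1))\varepsilon+o(W)+O(e^{-z/3}).
\end{equation}
Lemma \ref{lem3}(i)--(ii) also gives
\begin{equation}\label{pos}
L\ell\ge cW.
\end{equation}

(i) and (ii). Use three points and $P(s)=s-\delta\mu_1$. By Lemma \ref{lem3}(iii), $Lf=\delta^2(h_1+o(1))/2$, and here $h_1<0$. The term $cW$ in \eqref{pos} absorbs the term $o(W)$ in \eqref{key}, so
\[
\varepsilon\ge(1-o(1))\frac{|h_1|\delta^2}{2\Omega}.
\]
By Lemma \ref{lem1}, $\delta(z)\ge(1-o(1))\delta(\log n)$. Now \eqref{dual} gives the lower bound for $\Delta_n^*$, and Lemma \ref{lem4} gives the matching upper bound for $\Delta_n^{(1)}$.

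(iii). Here $\psi(y)=e^{-y}/2$, $f(w)=e^{-w}$ and $e^w\ell(w)=\int e^{-sw}\nu(ds)$. Use three points and $Lg=\sum_la_le^{w_l}g(w_l)$. Then $Lf=0$, and $L\ell=\int D\,d\nu\ge cW$ as in the proof of Lemma \ref{lem3}(ii).

For fixed $w$, the generating function of $S(u)$ is $\exp\{\ell(\zeta-1)-\ell_2(\zeta-1)^2/2+o(\ell_2)\}$ uniformly on $|\zeta|=1$. Hence
\[
H=\Pi_r(\ell)-\tfrac12\ell_2\Pi_r''(\ell)+o(\ell_2),\qquad\text{where}\quad\frac{\Pi_r''(y)}{\Pi_r'(y)}=\frac{r-1}y-1.
\]
Let $V=\sum_i\pi_i^0(0)^2$. By the Cauchy--Schwarz inequality, $V\ge\nu([-\eta,\eta])^2/n=(1-o(1))/n$. By \eqref{l2}, $\ell_2(w_l)=Ve^{-2w_l}(1+O(\eta))+o(W)$. At $w=w_l$ it follows that
\[
e^w(\ell-f)=(1+o(1))\frac{\Lambda_r-H}{\Lambda_r'}-\frac V2\big\{e^{-w}-r+1+O(\eta)\big\}+o(W).
\]
Multiplying by $a_l$ and summing gives
\[
cW\le(\Omega+o(1))\varepsilon-\frac V2\{D(1)+O(\eta)\}+o(W).
\]
Let $n\to\infty$ and then $\eta\to0$. By \eqref{dual}, $\liminf n\Delta_n^*\ge E_r^*/2$.

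For equal scales, $S(u)$ is binomial and $H=\Pi_r(\ell)-\ell^2\Pi_r''(\ell)/(2n)+O(n^{-2})$ uniformly in $\ell$. This follows by expanding the $r$ binomial terms when $\ell\le n^{1/4}$; for larger $\ell$ all terms are $O(n^{-2})$. Given $\alpha$ and $\beta$, choose the common value of the $t_i$ and $b$ so that $\ell=\exp\{-x-(\alpha x+\beta)/(2n)\}$, where $x=u-b$. Then, uniformly,
\[
H-\Lambda_r(x)=\frac{\Lambda_r'(x)}{2n}\big(\alpha x+\beta+r-1-e^{-x}\big)+O(n^{-2}).
\]
Optimizing over $\alpha$ and $\beta$ completes the proof.\qed

\medskip
\noindent{\bf Proof of Theorem \ref{thm2}.}
The upper bounds follow from Lemma \ref{lem4} and \eqref{hk}. For the lower bounds, consider a sequence with at most $k$ distinct scales and $\varepsilon=O(\{\delta(\log n)\}^{2k})$. By Lemma \ref{lem1}, $\varepsilon=O(\delta^{2k})$ with $\delta=\delta(z)$.

Pass to a subsequence along which the number of distinct values of the $s_i$ is constant and each value converges in $[-1,\infty]$. Let $m\le k$ of the values tend to $0$. Take $\eta\le1/2$ smaller than the moduli of all the other limits. Fix $w_0<\dots<w_{2k}$ and define $W$ as in the preceding proof.

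First apply Lemma \ref{lem3} with $P(s)=s^k$. Then $Lf=O(\delta^{2k})$, so \eqref{key} and \eqref{pos} give $W=O(\delta^{2k})$.

Next apply it on $w_0,\dots,w_{2m}$, taking as the zeros of $P$ the $m$ values that tend to $0$. The corresponding observations contribute nothing to $L\ell$, so $L\ell=O(W)$. The form $\mu[Q^2]$ is positive definite, so $\mu[Q^2]\ge\max(h_m,c\|Q\|^2)$. Therefore
\[
Lf\ge(1-o(1))\frac{h_m\delta^{2m}}{(2m)!}.
\]
Now \eqref{key}, applied on these $2m+1$ points, gives $\delta^{2m}=O(\delta^{2k})$. Hence $m=k$. It follows that $W=0$ and $L\ell=0$, and \eqref{key} becomes
\[
\varepsilon\ge(1-o(1))\frac{h_k\delta^{2k}}{(2k)!\,\Omega}.
\]
The result follows from $z\le(1+o(1))\log n$, \eqref{hk} and \eqref{dual}.\qed

\medskip
\noindent{\bf Proof of Theorem \ref{thm3}.}
Now $\theta=1$ and $a>1$, and we return to the coordinates $t_i$, $u$, $b$. With $\Psi=-\log(1-\psi)$,
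\[
\varepsilon=\sup_{u\ge0}\Big|\exp\Big(-\sum_i\Psi(t_iu)\Big)-\exp(-e^{b-u})\Big|.
\]
Let $\mathcal M_0(dt)=2(a-1)(t-1)^{a-2}\,dt$ on $(1,\infty)$. Its Laplace transform is $2\Gamma(a)u^{1-a}e^{-u}$. For any finite measure $\mathcal M$ with compact support in $(0,\infty)$, differentiation gives
\begin{equation}\label{diff}
-2\Gamma(a)u^{1-a}\frac d{du}\Big\{\int\Psi(tu)t^{-a}\,d\mathcal M-e^{-u}\Big\}=\int\{e^{-tu}+\chi(tu)\}\,d\mathcal M-\int e^{-tu}\,d\mathcal M_0.
\end{equation}
Informally, cancelling the term $\chi$ would require adding to $\mathcal M_0$ a negative atom at $t=2$. The two bounds measure how well a positive measure can imitate that atom.

\smallskip
\emph{Lower bound.} Suppose that it fails. By Lemma \ref{lem1} there are $\eta>0$ with $\gamma+2\eta<2$ and a sequence along which $b\to\infty$ and $\varepsilon\le e^{-(\gamma+2\eta)b}$. For $u\ge b$ we have $\exp(-e^{b-u})\ge1/e$, so
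\begin{equation}\label{small}
\sup_{u\ge b}\Big|\sum_i\Psi(t_iu)-e^{b-u}\Big|=O(\varepsilon).
\end{equation}
Let $\mathcal M$ put mass $e^{-b}t_i^a$ at $t_i$ for each $i$. Note that $\Psi(y)\ge\psi(y)\ge c(1+y^{a-1})e^{-y}$. Taking $u=2.9b$ and $u=b$ in \eqref{small} gives, for large $b$,
\begin{equation}\label{apriori}
\min_it_i\ge0.6,\qquad\int t^{-1}e^{-tb}\,d\mathcal M=O(e^{-b}).
\end{equation}

We first construct a test function. In Lemma \ref{lem5} take $\alpha=1$, $\tau=2$, and $\beta<2$ so close to $2$ that $\kappa(1,\beta,2)<1+\gamma+\eta$. On $[1,\infty)$ the function $U$ has its unique maximum at $2$. It decreases on $[2,\infty)$, and
\[
U(2)>-1-\gamma-\eta,\qquad U'\le-3/4\ \text{ on }[4,\infty).
\]
Define $\zeta_j\in[1,\beta]$ by $b\,\xi([1,\zeta_j])=2j$, for all $j\ge1$ for which this is possible, and put
\[
F(t)=\frac{e^{-bt}}{(1+t)^{N+3}}\prod_j\Big(\frac{t-\zeta_j}{t+\zeta_j}\Big)^2.
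\]
Thus $F\ge0$ on $(0,\infty)$. The distribution function of $b\xi$ and the counting function of the zeros, with multiplicity, differ by at most $2$. Fix $\beta'\in(\beta,2)$. Integration by parts gives
\[
\log|F(t)|=bU(t)-(N+3)\log|1+t|+O(1)
\]
uniformly on $\Re t\ge\beta'$. On $[1,\beta']$ we have $\log F\le bU+o(b)$ uniformly, by truncating the logarithmic kernel from below and using Dini's theorem. These bounds, and Cauchy's estimates on circles of radius $1/b$, give
\begin{equation}\label{F}
F(2)\asymp e^{bU(2)},\qquad\int F\,d\mathcal M_0=o(F(2)),\qquad F^{(j)}(t)=O(b^je^{bU(t)})\quad(t\ge2).
\end{equation}

There are $O(b)$ factors in the product, so it is bounded on the line $\Re t=-1/b$. Inversion along this line shows that $F$ is the Laplace transform of a function $\omega\in C^{N+1}(\mathbb R)$ that vanishes for $u\le b$ and satisfies $\omega^{(j)}(u)=O(e^{-u/b})$ for $j\le N+1$. Then $TF$ is the Laplace transform of
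\[
\tilde\omega(u)=\int_2^6Z(\rho)(-\partial_\rho)^N\{\rho^{-1}\omega(u/\rho)\}\,d\rho.
\]
The functions $\omega$, $\tilde\omega$ and their first derivatives vanish for $u\le b$ and have $L^1$ norms $O(b^C)$.

Multiply \eqref{diff} by $\omega$ or $\tilde\omega$ and integrate. On the left, integrate by parts and use \eqref{small}. On the right, use \eqref{T} and the bound $\int e^{-5tb}\,d\mathcal M=O(e^{-3.4b})$, which follows from \eqref{apriori}. For both $G=F$ and $G=TF$ we obtain
\[
\int(G+TG)\,d\mathcal M-\int G\,d\mathcal M_0=O\big(b^C(e^{-b}\varepsilon+e^{-3.4b})\big)=o(F(2)).
\]
Subtracting the two relations and using \eqref{F},
\begin{equation}\label{contr}
0\le\int F\,d\mathcal M=\int T^2F\,d\mathcal M-\int TF\,d\mathcal M_0+o(F(2)).
\end{equation}

The value $T^2F(t)$ involves $F$ only on $[4t,36t]$. By \eqref{apriori} and \eqref{F},
\[
\int|T^2F|\,d\mathcal M\le Cb^C\sup_{t\ge0.6}t^{2N+1}e^{b\{t-1+U(4t)\}}=o(F(2)).
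\]
Indeed, the expression in braces is at most $U(2.4)$ for $t\le1$, and at most $U(4)-2(t-1)$ for $t\ge1$.

For the other integral in \eqref{contr}, the substitution $s=\rho t$ gives
\[
\int TF\,d\mathcal M_0=(-1)^N\int_2^\infty Y(s)F^{(N)}(s)\,ds,\qquad Y(s)=\int Z(s/t)\,t^{N-1}\,\mathcal M_0(dt),
\]
where $Z=0$ outside $[2,6]$. The function $Y$ has polynomial growth. For $2\le s<3$, substitute $t=1+(s/2-1)y$ with $0<y<1$, so that $s/t-2=(s-2)(1-y)/t$. Lemma \ref{lem6} shows that $Y(s)=(s-2)^{N-1}Y_0(s)$, with $Y_0$ smooth and positive on $[2,3)$. Integrate by parts $N$ times on $[2,5/2]$. By \eqref{F}, the range $s>5/2$, the boundary terms at $5/2$ and the integral $\int_2^{5/2}Y^{(N)}F$ are all $o(F(2))$. Thus
\[
\int TF\,d\mathcal M_0=\{(N-1)!\,Y_0(2)+o(1)\}F(2).
\]
The right side of \eqref{contr} is therefore negative for large $b$, a contradiction.

\smallskip
\emph{Upper bound.} Fix $\eta>0$. In Lemma \ref{lem5} now take $1<\alpha<\beta=\tau<2$ such that $\kappa=\kappa(\alpha,\beta,\beta)$ lies in $(1+\gamma-\eta,3)$. Then $U<-\kappa$ on $[2,\infty)$. Put $I=[\alpha,\beta]$, $B=\log n-2\log\log n$ and
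\[
R(u)=\int_1^4\{e^{-tu}+\chi(tu)\}\,d\mathcal M_0-\int_1^\infty e^{-tu}\,d\mathcal M_0.
\]
We shall cancel most of $R$ by a small change in the density of $\mathcal M_0$ on $I$.

Let $\omega$ be any signed measure on $[B,6B]$ with $\|\omega\|\le1$. Let $F$ be its Laplace transform, and put
\[
G(t)=\int\chi(tu)\,\omega(du),\qquad A=\sup_I|F|+e^{-\kappa B}.
\]
For $\Re t\ge0$ we have $|F(t)|\le e^{-B\Re t}$. Hence $\log|F|-BU$ is subharmonic and bounded above in the right half-plane minus $I$. On $I$ and on the imaginary axis it is at most $\log A+\kappa B$. By the maximum principle,
\[
|F(t)|\le Ae^{B(U(t)+\kappa)},\qquad\Re t\ge0.
\]
Cauchy's estimates near $[2,24]$ and \eqref{T} now give, for some fixed $c_0\in(0,1)$,
\[
\sup_{[1,4]}|G|\le CAe^{-c_0B},\qquad\Big|\int R\,d\omega\Big|=\Big|\int_1^4G\,d\mathcal M_0-\int_4^\infty F\,d\mathcal M_0\Big|\le CAe^{-c_0B}.
\]

Since $|F|\le1$ on $|t-3/2|\le3/2$, a Taylor polynomial of degree $O(B)$ approximates $F$ on $I$ within $e^{-4B}$. A polynomial $P$ of degree $j$ satisfies $\sup_I|P|\le C(j+1)^2\int_I|P|$, as its Legendre expansion shows. Hence $A\le CB^2\int_I|F|+2e^{-\kappa B}$. By the bound on $G$, for large $B$ this implies $A\le CB^2\int_I|F+G|+4e^{-\kappa B}$. Therefore, for large $B$ and all such $\omega$,
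\begin{equation}\label{HB}
\Big|\int R\,d\omega\Big|\le e^{-c_0B/2}\int_I|F+G|+e^{-\kappa B}.
\end{equation}

Consider the convex set in $C[B,6B]$ formed by the functions
\[
u\mapsto\int_I\{e^{-tu}+\chi(tu)\}g(t)\,dt,\qquad |g|\le e^{-c_0B/2}.
\]
Its support function at $\omega$ is the first term on the right of \eqref{HB}. By the Hahn--Banach theorem, some member of the set lies within $2e^{-\kappa B}$ of $R$. With the corresponding $g$, put $\mathcal M=\mathcal M_0-g(t)\mathbf 1_I(t)\,dt$ on $[1,4]$. For large $n$ its density lies between two fixed positive multiples of $(t-1)^{a-2}$.

The right side of \eqref{diff} is now $O(e^{-\kappa B})$ on $[B,6B]$. For $u\ge6B$ both terms in braces on the left are $O(e^{-5B})$. Integration gives
\begin{equation}\label{cont}
\sup_{u\ge B}\Big|\int\Psi(tu)t^{-a}\,d\mathcal M-e^{-u}\Big|\le n^{-\kappa+o(1)}.
\end{equation}

It remains to pass to $n$ points. Choose $b$ so that the measure $e^bt^{-a}\mathcal M(dt)$ has total mass $n$; then $e^b\asymp n$. Condition this measure on any subinterval of $[1,4]$ and rescale the subinterval to $[0,1]$. By comparison with $(t-1)^{a-2}$, the resulting density is bounded below on $[1/2,1]$ by a constant depending only on $a$.

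Fix $q$ and take $n_0$ from Lemma \ref{lem7}. Divide $[1,4]$ into intervals whose masses are integers between $n_0$ and $2n_0$. Their lengths are $O(n^{-c_1})$, where $c_1=\min\{1,1/(a-1)\}$. Replace the measure on each interval by unit masses with the same moments of orders $0,\dots,q$. This gives $t_1,\dots,t_n$. The $(q+1)$th derivative of $t\mapsto\Psi(tu)$ is bounded uniformly in $t\in[1,4]$ and $u\ge1$. So the replacement changes the integral of $\Psi(tu)$ by $O(n^{1-c_1(q+1)})$, which is $O(n^{-3})$ for large $q$. By \eqref{cont},
\[
\sup_{u\ge B}\Big|\sum_i\Psi(t_iu)-e^{b-u}\Big|\le n^{1-\kappa+o(1)}.
\]
Since $e^{b-B}\asymp(\log n)^2$, monotonicity shows that both distribution functions are at most $n^{1-\kappa+o(1)}$ for $u\le B$. Thus $\varepsilon\le n^{-\gamma+\eta+o(1)}$. As $\eta$ is arbitrary, the theorem follows.\qed

\end{document}
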